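# The Exact Price of Adapting to Monotone Shrinkage in Multi-way Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian two-way layout, minimizing estimated risk over bi-monotone shrinkage matrices asymptotically attains the normalized risk of the best such matrix. We ask how far this property extends when the number of factors is arbitrary and risk is compared with oracle risk by their ratio. The layout is complete and balanced, the variance is known, and the tensor product basis is fixed. For the oracle that chooses a hierarchical submodel, and for the oracle that chooses a coordinatewise monotone shrinkage array, we find the exact limit of the smallest worst-case ratio of risk to the larger of oracle risk and a floor \(m\to\infty\). The limit depends on the layout and the floor through one number \(q\in[0,1]\). It solves a scalar decision problem, equals one only at \(q=1\), and behaves like \(2\log(1/q)\) near zero. When all \(k\) factors have many levels, adaptation is free if and only if \(k=o(\log m)\). The optimal ratio is attained by bracketing the level sets of the shrinkage array and applying nonlinear rules within the brackets. Minimizing estimated risk over monotone arrays has an unbounded ratio whenever \(q<1\).

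*Keywords and phrases:* Oracle inequality, risk inflation, hierarchical submodel, multi-monotone shrinkage, lower set, container method.

## 1. Introduction.

Beran (undated) studied ASP estimators for a two-way layout with \(N\) cells. These expand the data in a tensor product basis and shrink the coefficients by the matrix that minimizes estimated risk. His Theorem 2.1 shows that, for means of bounded average square, the total risk of the bi-monotone ASP estimator is within \(o(N)\) of the oracle risk. His Theorem 3.1 shows that an economical basis makes the oracle risk a small fraction of \(N\). He remarks that the results extend to \(k\)-way layouts (see also Beran (2005)).

An error of size \(o(N)\) may swamp the oracle risk precisely when the basis is most economical. It is therefore natural to ask for risk at most \(1+o(1)\) times the oracle risk, and to ask how many factors such a guarantee can tolerate. For known variance and a fixed basis, this paper gives three answers.

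- We identify a curve \(\Lambda(q)\) and an explicit growth function \(\Gamma(q)\). An oracle inequality with leading constant \(\lambda\) and remainder of order \(\Gamma(q)\) holds if \(\lambda>\Lambda(q)\). No estimator has a remainder of smaller order if \(\lambda<\Lambda(q)\). Both bounds are uniform in the numbers of factors and levels.
- Consequently, \(\Lambda(q)\) is the exact asymptotic price of adapting to oracle risks of size \(\Gamma(q)\) and larger.
- ASP estimators can miss this benchmark by a power of \(N\). In a \(2^k\) layout with all means zero, the hierarchical submodel of least estimated risk has total risk \(N^{0.6579\ldots+o(1)}\). The monotone ASP estimator has total risk \(N^{1-o(1)}\).

Three lines of earlier work bear on these results.

a) Beran and Dümbgen (1998, 2010) and Ma, Foster and Stine (2015) bounded the additive regret of monotone or bi-monotone shrinkage. For one ordered index, Cavalier and Tsybakov (2001) obtained monotone oracle inequalities with leading constant tending to one. With no order restriction, the optimal constant is asymptotic to \(2\log N\) (Donoho and Johnstone (1994), Foster and George (1994)). Our curve describes the passage from a constant of one to a logarithmic constant.

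b) Abramovich and Grinshtein (2013) and Ye and Yang (2019) studied risk rates under heredity constraints on two-factor interactions. For interactions of all orders, one can combine the model selection theorem of Birgé and Massart (2001) with counts of lower sets, such as those of Dai et al. (2022) and Oganesyan (2024). These approaches leave the optimal constant undetermined. We know of no earlier evaluation of it for either of our oracles.

c) Our brackets belong to the container method of Kleitman and Winston (1982) and Sapozhenko (1989). Random sampling followed by enumeration of connected sets is Sapozhenko's device. Falgas-Ravry, Räty and Tomon (2023) used a well-spread flow to count the antichains of a grid. Here we need two-sided brackets whose error is small relative to the set bracketed, even when that set is far below the middle of the grid. Antichains also drive the lower bounds for isotonic regression in Han, Wang, Chatterjee and Samworth (2019).

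The data form a \(p_1\times\cdots\times p_k\) array \(Y\), where each \(p_i\ge2\) and \(N=\prod p_i\). Its entries are independent and Gaussian, with unrestricted mean array \(M\) and known variance \(\sigma^2\). Fix orthogonal matrices \(U_i\) whose first columns are constant, for instance the penalty bases generated by annihilators. Put \(z=\sigma^{-1}(U_k\otimes\cdots\otimes U_1)'\,\mathrm{vec}(Y)\). Then
\[
z\sim\mathcal N(\xi,I),\qquad \xi\in\mathbb R^G,\qquad G=\prod_{i=1}^k\{0,\ldots,p_i-1\}. \tag{1.1}
\]
We use the total risk \(R(\hat\xi,\xi)=E\|\hat\xi-\xi\|^2\). Beran's normalized risk is \(\sigma^2R/N\). Our lower bounds remain valid when \(\sigma^2\) is unknown. The upper bounds use its value.

### 1.1. Monotone shrinkage and submodels.

Order \(G\) coordinatewise and write \(|x|=\sum x_i\). A *layer* is a set on which \(|x|\) is constant. A set \(S\) is a *lower set* if \(y\le x\in S\) implies \(y\in S\). The componentwise shrinkage estimator \(fz\) has risk
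\[
r(f,\xi)=\sum_{x\in G}\rho_{f_x}(\xi_x),\qquad \rho_t(\theta)=t^2+(1-t)^2\theta^2 .
\]
Throughout, \(T\) is either \(\{0,1\}\) or \([0,1]\). Let \(\mathcal F\) consist of the nonincreasing functions \(f:G\to T\), and define the oracle risk
\[
r^*(\xi)=\min_{f\in\mathcal F}r(f,\xi). \tag{1.2}
\]
For \(T=\{0,1\}\), the oracle fits the best hierarchical submodel, that is, the best lower set of coefficients. For \(T=[0,1]\), it uses the best monotone shrinkage array.

Beran's bi-monotone class constrains main effects and interactions separately. To cover that convention, let \(G_A=\{x:x_i\ge1\text{ if and only if }i\in A\}\) index the ANOVA term for the set of factors \(A\). The *termwise* oracle risk \(\tilde r^*\) is the minimum of \(r(f,\xi)\) over all \(f:G\to T\) that are nonincreasing on each \(G_A\). Beran also requires \(f_0=1\), which raises either oracle risk by at most one.

### 1.2. Examples of layouts.

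*Example 1: Two ordinal factors.* With \(k=2\) and \(T=[0,1]\), the termwise class is the bi-monotone class, apart from the condition on \(f_0\).

*Example 2: Many two-level factors.* If every \(p_i=2\), each \(x\) labels one factorial effect. A lower set is a model that contains, with any interaction, all effects marginal to it.

*Example 3: Many finely graded factors.* Let \(\min p_i\to\infty\). If the columns of each \(U_i\) are orthogonal polynomials, lower sets are polynomial response surfaces whose monomials are closed under taking divisors.

### 1.3. Outline of the paper.

Section 2 defines \(\Gamma\) and \(\Lambda\) and states the matching bounds. Section 3 describes the brackets, builds the estimator, and compares it with minimization of estimated risk. All proofs are in Section 4. The letters \(c\) and \(C\) denote positive finite constants that may change from line to line. They never depend on \(k\), on the \(p_i\), or on \(\xi\).

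## 2. Defining the Price of Adaptation.

Distinct points of a layer are incomparable, so the oracle may shrink them independently. The value of this freedom depends on how fast the layers grow.

### 2.1. The growth function.

For \(0<q\le1\), let \(\log\gamma_p(q)\) be the entropy of the distribution on \(\{0,\ldots,p-1\}\) with masses proportional to \(q^a\). Define
\[
\Gamma(q)=\prod_{i=1}^k\gamma_{p_i}(q),\qquad \tilde\Gamma(q)=\prod_{i=1}^k[1+\gamma_{p_i-1}(q)]. \tag{2.1}
\]
The function \(\Gamma\) increases continuously and strictly from \(\Gamma(0+)=1\) to \(\Gamma(1)=N\). Informally, \(\Gamma(q)\) is the size that the layers have reached when each is \(1/q\) times as large as its predecessor. With \(h(u)=-u\log u-(1-u)\log(1-u)\),
\[
\log\gamma_2(q)=h\Big(\frac q{1+q}\Big),\qquad \lim_{p\to\infty}\log\gamma_p(q)=\frac{h(q)}{1-q}\quad(q<1). \tag{2.2}
\]

### 2.2. A scalar problem and the critical curve.

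Let \(\zeta\) be standard normal and write \(s(\delta,\theta)=E[\delta(\theta+\zeta)-\theta]^2\). For \(a\le b\) in \(T\) and \(\lambda\ge1\), define
\[
\rho_{ab}(\theta)=\min_{t\in T\cap[a,b]}\rho_t(\theta),\qquad
\psi_\lambda(a,b)=\inf_\delta\sup_{\theta\in\mathbb R}\,[s(\delta,\theta)-\lambda\rho_{ab}(\theta)]. \tag{2.3}
\]
This is the regret in one coordinate against \(\lambda\) times the risk of an oracle confined to \([a,b]\). The zero rule gives \(\psi_\lambda(0,0)=0\). Minimaxity of the identity rule gives \(\psi_\lambda(1,1)=1-\lambda\).

For \(0<q<1\), call \((q,\lambda)\) *stable* if there is a nondecreasing function \(\Phi:T\to[0,\infty)\) with \(\Phi(0)=0\) such that
\[
\psi_\lambda(a,b)\le\Phi(b)-\Phi(a)/q\qquad\text{for all }a\le b\text{ in }T. \tag{2.4}
\]
Increasing \(q\) or \(\lambda\) preserves stability. The *critical curve* is
\[
\Lambda(q)=\Lambda_T(q)=\inf\{\lambda\ge1:(q,\lambda)\text{ is stable}\}, \tag{2.5}
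\]
with \(\Lambda(0)=\infty\) and \(\Lambda(1)=1\). It does not depend on the layout.

**THEOREM 2.1.**

a) *For either \(T\), the curve \(\Lambda\) is continuous and nonincreasing on \((0,1)\), where it satisfies*
\[
1<\Lambda(q)\le\min\{1/q,\;6+2\log(1/q)\}.
\]

b) *As \(q\to0\), \(\Lambda(q)\sim2\log(1/q)\). As \(q\to1\), \(\Lambda(q)-1\) is of exact order \(1-q\).*

c) *For \(T=\{0,1\}\) and \(0<q<1\), \(\Lambda(q)\) is the unique root \(\lambda>1\) of*
\[
\inf_\delta\sup_\theta\,[s(\delta,\theta)-\lambda\min(\theta^2,1)]=\frac{(\lambda-1)q}{1-q}. \tag{2.6}
\]

### 2.3. Optimal oracle inequalities.

**THEOREM 2.2.** *Fix \(T\), \(q\in(0,1)\) and \(\lambda\ge1\).*

a) *If \(\lambda>\Lambda(q)\), there is a constant \(C\) such that, in every layout, some estimator satisfies*
\[
R(\hat\xi,\xi)\le\lambda r^*(\xi)+C\,\Gamma(q)\qquad\text{for all }\xi. \tag{2.7}
\]

b) *If \(\lambda<\Lambda(q)\), there is a constant \(c>0\) such that, in every layout, every estimator satisfies*
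\[
R(\hat\xi,\xi)\ge\lambda r^*(\xi)+c\,\Gamma(q)\qquad\text{for some }\xi. \tag{2.8}
\]

c) *For each \(\beta\in(0,1)\) and every layout, a single estimator satisfies \(R(\hat\xi,\xi)\le[\Lambda(u)+\beta]r^*(\xi)+C_\beta\Gamma(u)\) for all \(\xi\) and all \(u\in[\beta,1]\).*

d) *Parts a and b hold, with the same curve \(\Lambda\), when \(\tilde r^*\) and \(\tilde\Gamma\) replace \(r^*\) and \(\Gamma\).*

Changing \(q\) changes \(\Gamma(q)\) by a factor exponential in \(k\). The theorem therefore determines an exact asymptotic ratio. Since \(r^*(0)=0\), the denominator of this ratio needs a floor. For \(1<m\le N\), put
\[
\Pi(m)=\inf_{\hat\xi}\sup_\xi\frac{R(\hat\xi,\xi)}{\max\{r^*(\xi),m\}},
\]
and let \(q(m)\) be the root of \(\Gamma(q)=m\).

**THEOREM 2.3.** *Along any sequence of layouts and floors such that \(m\to\infty\) and \(q(m)\to q\in[0,1]\),*
\[
\Pi(m)\longrightarrow\Lambda(q). \tag{2.9}
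\]
*In particular, when \(m\to\infty\), we have \(\Pi(m)\to1\) if and only if \(q(m)\to1\).*

*Example 1 (continued).* For fixed \(k\) and \(q<1\), \(\tilde\Gamma(q)\) is bounded in the \(p_i\). Thus every \(\lambda>1\) is attainable with a bounded remainder. Suppose that \(\|\xi\|^2\le aN\) and that \(\xi\) is supported on a set \(S\) of size \(bN\) whose indicator is bi-monotone. Taking \(f\) proportional to that indicator gives \(\tilde r^*\le Nab/(a+b)\). The normalized risk of the estimator is then at most \(\lambda\sigma^2ab/(a+b)+C\sigma^2/N\). This version of the upper bound in Beran's Theorem 3.1 remains informative as \(b\to0\).

*Example 2 (continued).* If \(k\to\infty\) and \(m=N^\alpha\) with \(0<\alpha\le1\), the price is \(\Lambda(q)\), where \(h(q/(1+q))=\alpha\log2\). Adaptation is free exactly when \(m=N^{1-o(1)}\).

*Example 3 (continued).* If \(m\to\infty\) and \(k^{-1}\log m\to\alpha\in(0,\infty)\), the price is \(\Lambda(q)\), where \(h(q)/(1-q)=\alpha\). Adaptation is free exactly when \(k=o(\log m)\).

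## 3. Brackets and Estimators.

Paying a complexity penalty for every choice made by the oracle is too crude to give the exact constant. We instead select a coarse description of the oracle at negligible cost. The remaining choices are left to scalar minimax rules.

### 3.1. Bracketing lower sets.

A *bracket* is a pair of sets \(K\subset D\subset G\). A *code* on a finite family is a function \(\ell\ge0\) with \(\sum e^{-\ell}\le1\).

**THEOREM 3.1.** *For every \(q,\eta\in(0,1)\) there is a constant \(C\) with the following property. Every grid \(G\) has a family of brackets and a code \(\ell\) such that each lower set \(S\) has a bracket in the family with \(K\subset S\subset D\) and*
\[
\max\{\#D-\#K/q,\;\ell(K,D)\}\le\eta\,\#S+C\,\Gamma(q). \tag{3.1}
\]

The factor \(1/q\) is the one obtained by adding a layer to a union of consecutive layers growing at that rate. The theorem says that no large lower set, whatever its shape, needs an appreciably wider bracket.

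### 3.2. The bracketed estimator.

Choose values \(0=t_0<t_1<\cdots<t_n=1\) in \(T\) and a stable pair \((q,\lambda_0)\). Let \(\delta_{ab}\) attain \(\psi_{\lambda_0}(a,b)\). Lemma 4.2 shows that such a rule exists.

*First step.* For each list \(\omega\) of brackets \((K_j,D_j)\), \(1\le j\le n\), from Theorem 3.1, define
\[
a_x=\max\{t_j:x\in K_j\},\qquad b_x=\max\{t_j:x\in D_1\cap\cdots\cap D_j\}, \tag{3.2}
\]
where an empty maximum is zero. Keep the lists for which \(a_x\le b_x\) everywhere. The sums \(\ell_\omega=\sum_j\ell(K_j,D_j)\) form a code.

*Second step.* Define the candidate estimator \(\delta_\omega(z)=\{\delta_{a_xb_x}(z_x):x\in G\}\).

*Third step.* Fix \(\epsilon\in(0,1)\) and draw \(g\sim\mathcal N(0,I)\) independently of the data. Put
\[
\theta_\omega=\sqrt{1+\epsilon}\;\delta_\omega\Big(\frac{z+\epsilon^{1/2}g}{\sqrt{1+\epsilon}}\Big),\qquad
\hat\omega=\arg\min_\omega\big[\|z-\epsilon^{-1/2}g-\theta_\omega\|^2+4\epsilon^{-2}\ell_\omega\big]. \tag{3.3}
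\]
The estimator is \(\hat\xi=E(\theta_{\hat\omega}\mid z)\).

Splitting a Gaussian observation in this way is a standard aggregation device (Nemirovski (2000)). The search in (3.3) is exhaustive, and we make no claim of computational efficiency.

### 3.3. Minimizing estimated risk.

The ASP estimator for \(\mathcal F\) is \(\hat fz\), where \(\hat f\) minimizes \(\sum_x[f_x^2+(1-f_x)^2(z_x^2-1)]\) over \(\mathcal F\). Let
\[
\kappa=E(\zeta^2-2)_+=0.2578\ldots,\qquad q_0=\kappa/(1+\kappa)=0.2049\ldots .
\]

**THEOREM 3.2.** *The following bounds hold in every layout, with constants depending only on \(q\) and \(q'\).*

a) *If \(T=\{0,1\}\) and \(0<q<q_0<q'<1\), then \(c\,\Gamma(q)\le R(\hat fz,0)\le C\,\Gamma(q')\).*

b) *If \(T=[0,1]\) and \(0<q<1\), then \(R(\hat fz,0)\ge c\,\Gamma(q)\).*

Along the sequences of Theorem 2.3, \(\Gamma(u)/m\to\infty\) for every \(u\in(q,1)\), as its proof shows. Hence the worst-case ratio of submodel ASP diverges if \(q<q_0\), and that of monotone ASP diverges if \(q<1\). The optimal ratio stays bounded for every \(q>0\).

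*Example 2 (continued).* At \(\xi=0\), submodel ASP has risk \(N^{\alpha_0+o(1)}\), where \(\alpha_0=h(\kappa/(1+2\kappa))/\log2=0.6579\ldots\). Monotone ASP has risk \(N^{1-o(1)}\). For any \(\alpha>0\), a bracketed estimator has risk at most \(C_\alpha[r^*(\xi)+N^\alpha]\) for all \(\xi\).

## 4. Multiparametric Bounds.

### 4.1. Sizes of layers.

Fix \(q\in(0,1)\). Let \(X\) have independent coordinates with \(\Pr(X_i=a)=q^a/Z_i\) for \(0\le a<p_i\). Write \(Z=\prod Z_i\), \(\mu_i=EX_i\) and \(\mu=\sum\mu_i\). Then
\[
\Gamma(q)=Zq^{-\mu}\le e^{Ck},\qquad kq/2\le\mu\le kq/(1-q). \tag{4.1}
\]
Also \(q(1-q)^2\le\mathrm{Var}\,X_i\le\sum_{a\ge0}a^2q^a\). Differentiation gives \((\log\Gamma)'(q)=q^{-1}\log(1/q)\,\mathrm{Var}|X|\). Consequently
\[
\Gamma(u)\ge e^{ck}\,\Gamma(q)\qquad\text{for }q<u<1,\text{ with }c=c(q,u)>0. \tag{4.2}
\]
For every integer \(d\), let \(W_d=\#\{x:|x|=d\}\) and \(W_{\le d}=\#\{x:|x|\le d\}\).

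**LEMMA 4.1.** *Let \(c_0\ge0\) and \(c_1,\ldots,c_n\in\mathbb R\) satisfy \(\sum_{j=1}^nq^{-j}c_j>c_0/(1-q)\). There is \(c>0\) such that, in every grid, some integer \(d\) has*
\[
V_d:=\sum_{j=1}^nc_jW_{d+j}-c_0W_{\le d}\ge c\,\Gamma(q).
\]

**Proof.** Choose \(u\in(q,1)\) such that \(2v:=\sum_{j\ge1} u^{-j}c_j-c_0/(1-u)>0\). In this proof, \(X\), \(Z\) and \(\mu\) have parameter \(u\). Put \(d_0=\lfloor\mu-B\sqrt k\rfloor-n\). Then
\[
\sum_{d\ge d_0}u^dW_{d+j}=u^{-j}Z\Pr(|X|\ge d_0+j),\qquad \sum_{d\ge d_0}u^dW_{\le d}\le\frac Z{1-u}.
\]
By Chebyshev's inequality, each of these probabilities is at least \(1-C/B^2\). A large constant \(B\) therefore gives \(\sum_{d\ge d_0}u^dV_d\ge vZ\). It follows that
\[
\max_dV_d\ge(1-u)vZu^{-d_0}\ge(1-u)v\,u^{B\sqrt k+n+1}\,\Gamma(u).
\]
Apply (4.2). ∎

### 4.2. The scalar problem.

The next lemma is a case of the classical minimax theorem. Let \(\mathcal B(\pi)=\inf_\delta\int s(\delta,\theta)\,d\pi(\theta)\).

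**LEMMA 4.2.** *The infimum in (2.3) is attained. It equals the supremum of \(\mathcal B(\pi)-\lambda\int\rho_{ab}\,d\pi\) over finitely supported priors \(\pi\).*

**Proof.** Call this supremum \(v\). Clearly \(v\le\psi_\lambda(a,b)\le1\). For \(v'>v\) and a finite set \(\Theta\ni0\), let \(\mathcal D(\Theta,v')\) consist of the rules with \(s(\delta,\theta)-\lambda\rho_{ab}(\theta)\le v'\) on \(\Theta\).

This set is nonempty. Otherwise, since risk is convex in \(\delta\), a separating hyperplane in \(\mathbb R^\Theta\) would give a prior with \(\mathcal B(\pi)-\lambda\int\rho_{ab}\,d\pi\ge v'\). As a subset of \(L^2(\mathcal N(0,1))\), it is convex, bounded because \(0\in\Theta\), and closed by Fatou's lemma. It is therefore weakly compact. The sets \(\mathcal D(\Theta,v')\) have the finite intersection property, so some rule belongs to all of them. ∎

**PROOF OF THEOREM 2.1.** *Upper bounds.* The rule \(\delta(y)=by\) gives \(\psi_\lambda(a,b)\le b^2-\lambda a^2\). Thus \((q,1/q)\) is stable, with \(\Phi(t)=t^2\).

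Soft thresholding at \(\tau\) has risk at most \(\min\{e^{-\tau^2/2}+\theta^2,\,1+\tau^2\}\) (cf. Donoho and Johnstone (1994)). For \(\tau^2=2\log(1/q)\), this is at most \(q+(2+\tau^2)\theta^2/(1+\theta^2)\). Now \(\rho_{ab}(\theta)\ge\max\{a^2,\theta^2/(1+\theta^2)\}\). With \(\lambda=6+\tau^2\), we obtain \(\psi_\lambda(a,b)\le q-4a^2\). The zero rule shows, for any \(\lambda\ge1\), that
\[
\psi_\lambda(a,b)\le0\qquad\text{if }b\le1-\lambda^{-1/2}. \tag{4.3}
\]
Hence (2.4) holds for \(\lambda=6+\tau^2\) with \(\Phi(t)=q\,1(t>1/2)\).

*Part c.* Let \(T=\{0,1\}\) and fix \(\beta\in(0,1)\). Consider the prior with mass \(\epsilon\) at \(\theta=[2\beta\log(1/\epsilon)]^{1/2}\) and the remaining mass at zero. At the observation \(\theta+\zeta\), the posterior odds of \(\theta\) are \(\epsilon(1-\epsilon)^{-1}e^{\theta^2/2+\theta\zeta}\). They tend to zero in probability as \(\epsilon\to0\). The Bayes risk is thus at least \((1-o(1))\epsilon\theta^2\), and
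\[
\psi_\lambda(0,1)\ge\epsilon\,[(2\beta-o(1))\log(1/\epsilon)-\lambda], \tag{4.4}
\]
where \(o(1)\) does not depend on \(\lambda\). In particular \(\psi_\lambda(0,1)>0\).

The constraints (2.4) reduce to \(\psi_\lambda(0,1)\le\Phi(1)\le(\lambda-1)q/(1-q)\). The left side is positive and nonincreasing in \(\lambda\). Averaging rules shows that it is convex, hence continuous for \(\lambda>1\). This proves part c.

*Lower bounds.* Restricting \(\Phi\) to \(\{0,1\}\) shows that \(\Lambda_{[0,1]}\ge\Lambda_{\{0,1\}}>1\). It is therefore enough to treat \(T=\{0,1\}\). Combining (2.6) with (4.4) at \(\epsilon=q\log(1/q)\) gives \(\Lambda(q)\ge(2\beta-o(1))\log(1/q)\) as \(q\to0\). For \(q\ge1/2\) we have \(\Lambda(q)\le2\), so (2.6) gives \(\Lambda(q)-1\ge(1-q)\psi_2(0,1)\). Part b follows.

*Continuity.* Let \((q,\lambda)\) be stable and put \(t_*=1-\lambda^{-1/2}>0\). By (4.3), we may replace \(\Phi\) by zero on \([0,t_*]\). Taking \(a=b=1\) in (2.4) gives \(\Phi(1)\le(\lambda-1)q/(1-q)\). Hence \(\Phi(a)\le Ba^2\), where \(B=(\lambda-1)q/[(1-q)t_*^2]\).

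Since \(\psi_{\lambda+\epsilon}(a,b)\le\psi_\lambda(a,b)-\epsilon a^2\), the pair \((q',\lambda+B(1/q'-1/q))\) is stable for every \(q'<q\). Let \(\lambda\downarrow\Lambda(q)\). The limiting value of \(B\) is bounded for \(q\) in compact subsets of \((0,1)\). Thus \(\Lambda\) is locally Lipschitz. ∎

### 4.3. Construction of the brackets.

We first construct a random downward step in \(G\). Its weights solve the Stein equation for the truncated geometric distribution. Let \(e_i\) be the \(i\)th unit vector.

**LEMMA 4.3.** *There is a Markov kernel \(P\) from \(G\setminus\{0\}\) to \(G\), which moves \(x\) to one of the points \(x-e_i\), such that for all \(K\subset G\),*
\[
P(x,x-e_i)\le\frac{x_i}{(1-q)^3|x|},\qquad \sum_{x\ne0}P(x,K)\le\frac{\#K}q+Ck^2\Gamma(q). \tag{4.5}
\]

**Proof.** For \(0\le a\le p_i\), let \(w_i(a)=\sum_{b=a}^{p_i-1}q^{b-a}(b-\mu_i)\). Then \(w_i(0)=w_i(p_i)=0\), and for \(a<p_i\),
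\[
w_i(a)-qw_i(a+1)=a-\mu_i,\qquad (1-q)a\le w_i(a)\le a/(1-q)^2. \tag{4.6}
\]
The identity is immediate. For \(a\ge1\), the upper bound follows from \(w_i(a)\le\sum_{j\ge0}q^j(a+j)\). For the lower bound, let \(X_i'\) be an independent copy of \(X_i\). By symmetry,
\[
w_i(a)=q^{-a}Z_i\,E[(X_i-X_i')1(X_i\ge a>X_i')]\ge a/Z_i\ge(1-q)a,
\]
where we retained only the event \(X_i=a\), \(X_i'=0\). Further, if \(l=p_i-1-a\ge1\), then
\[
w_i(a)-w_i(a+1)=q^l(a+l-\mu_i)-\sum_{j=0}^{l-1}q^j\le qa. \tag{4.7}
\]

Put \(w(x)=\sum_iw_i(x_i)\) and \(P(x,x-e_i)=w_i(x_i)/w(x)\). The first assertion follows from (4.6).

Call \(y\) *good* if \(|y|-qy_i\ge\mu\) for every \(i\). If \(y\) is good and \(y+e_i\in G\), then (4.7) and (4.6) give
\[
w(y+e_i)\ge w(y)-qy_i\ge w(y)-(|y|-\mu)=q\sum_jw_j(y_j+1).
\]
Thus \(\sum_xP(x,y)\le1/q\) for good \(y\). For any other \(y\), the sum is at most \(k\). The number of points that are not good is at most
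\[
\sum_i\sum_yq^{|y|-qy_i-\mu}\le\frac{k\,\Gamma(q)}{1-q^{1-q}}.
\]
Summing over \(y\in K\) completes the proof. ∎

**PROOF OF THEOREM 3.1.** It suffices to prove (3.1) with remainder \(Ck^2\Gamma(q)\). Indeed, we may apply that version with \(\eta/2\) and with \(q'<q\) such that \(1/q'-1/q\le\eta/2\), and then use (4.2).

Let \(L_0\) be a positive integer, to be chosen in terms of \(q\) and \(\eta\). Put
\[
L=\lfloor\mu\rfloor+L_0,\qquad \tau=L^{-1/4},\qquad \alpha=\eta q/4,\qquad G_-=\{x:|x|<L\}.
\]
By (4.1), \(k\le2L/q\) and \(\#G_-\le Zq^{-L}\le q^{-L_0}\Gamma(q)\). Until the last step, constants depend only on \(q\). Fix a lower set \(S\) and write \(S_+=S\setminus G_-\).

*First step: the inner set.* Include each point of \(S\) in a sample \(I\), independently with probability \(\tau\). Let \(K\subset S\) be the lower set generated by \(I\). For \(y\in S\), put \(u(y)=\#\{x\in S:x\ge y\}\). Then \(\pi(y):=\Pr(y\notin K)=(1-\tau)^{u(y)}\). By (4.5) and the Cauchy–Schwarz inequality,
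\[
E\sum_{x\in S_+}P(x,K^c)\le C\Big[\sum\pi(x-e_i)\Big]^{1/2}\Big[\sum\frac{x_i^2}{|x|^2}\,\pi(x-e_i)\Big]^{1/2}, \tag{4.8}
\]
where both sums on the right run over \(x\in S_+\) and \(i\) with \(x_i\ge1\). The first sum is at most \(\sum_{y\in S}u(y)(1-\tau)^{u(y)}\le\#S/\tau\).

To bound the second, fix \(i\) and split \(S\) into segments \(\{v+ae_i:0\le a\le l\}\) with \(v_i=0\). A segment that meets \(S_+\) has \(|v|+l\ge L\). On it, \(a/(|v|+a)\) is nondecreasing for \(a\ge1\), and \(\pi(v+(a-1)e_i)\le(1-\tau)^{l-a}\). Its contribution is therefore at most
\[
\frac{l^2}{\tau(|v|+l)^2}\le\frac2{\tau L}\sum_{a=1}^l\frac a{|v|+a}.
\]
Sum over segments and directions, using \(\sum_ix_i/|x|=1\). The second sum is at most \(2\,\#S/(\tau L)\).

The right side of (4.8) is thus at most \(C\,\#S/(\tau\sqrt L)=C\tau\,\#S\). We may fix a realization of \(I\) for which
\[
\#I+\sum_{x\in S_+}P(x,K^c)\le C\tau\,\#S. \tag{4.9}
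\]

*Second step: the outer set.* Let \(D_0=\{x\ne0:P(x,K)\ge1-\alpha\}\), \(J=S\setminus D_0\) and \(D=D_0\cup J\). Then \(S\subset D\), and the pair \((I,J)\) determines \((K,D)\). By (4.9),
\[
\#J\le\#G_-+C\tau\,\#S/\alpha.
\]
By (4.5), \((1-\alpha)\#D_0\le\#K/q+Ck^2\Gamma(q)\). Since \((1-\alpha)^{-1}\le1+2\alpha\) and \(K\subset S\),
\[
\#D-\#K/q\le(\eta/2+C\tau/\alpha)\,\#S+\#G_-+Ck^2\Gamma(q). \tag{4.10}
\]

*Third step: the code.* Join two points of \(G\) if they differ in exactly one coordinate, by at most \(L\). This graph has degree at most \(2kL\). Each \(x\in S_+\) has \(\sum_i\min(x_i,L)\ge L\) neighbors below it, and all of them lie in \(S\).

Take a new sample from \(S\) at rate \(\tau\). Add one lower neighbor for each \(x\in S_+\) that has none in the sample. The expected size of the result is at most \((\tau+e^{-\tau L})\#S\le2\tau\,\#S\). Hence there is a set \(H\subset S\), of size at most \(2\tau\,\#S\), that contains a lower neighbor of every point of \(S_+\).

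Every nonzero point of \(F=G_-\cup H\cup I\cup J\) has a lower neighbor in \(F\). Thus \(F\) is connected and contains \(0\). A connected set of \(n\) points containing \(0\) is determined by a walk around a spanning tree, so there are at most \((2kL)^{2n}\) such sets. Each has \(4^n\) pairs of subsets. Consequently \(\#F\cdot\log(32k^2L^2)\) is a code on the triples \((F,I,J)\) that arise as \(S\) varies. Give each resulting bracket the least length of a triple that generates it. Then
\[
\ell(K,D)\le\log(32k^2L^2)\,[\,2\,\#G_-+C\tau\,\#S/\alpha\,]. \tag{4.11}
\]

*Fourth step: choice of \(L_0\).* Because \(k\le2L/q\) and \(L\ge L_0\), the quantity \(\tau\log(32k^2L^2)\) tends to zero as \(L_0\to\infty\), uniformly over all grids. Choose \(L_0\) so that the coefficients of \(\#S\) in (4.10) and (4.11) are at most \(\eta\). With \(L_0\) fixed, (4.1) gives \(L\le Ck\). The remaining terms are then at most \(Ck^2\Gamma(q)\). ∎

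### 4.4. The risk bounds.

**LEMMA 4.4.** *For any finite family of estimators \(\delta_\omega\) with code \(\ell_\omega\), the procedure (3.3) satisfies*
\[
(1-\epsilon)R(\hat\xi,\xi)\le\min_\omega\big[(1+\epsilon)R(\delta_\omega,\xi/\sqrt{1+\epsilon})+4\epsilon^{-2}\ell_\omega\big].
\]

**Proof.** The vector \(e=z-\epsilon^{-1/2}g-\xi\) is independent of \(z+\epsilon^{1/2}g\). Its coordinates are independent, centered and Gaussian, with variance at most \(2/\epsilon\). Put \(v_\omega=\theta_\omega-\xi\), \(B=4/\epsilon^2\) and
\[
V=\max_\omega\,[\,2\langle e,v_\omega\rangle-\epsilon\|v_\omega\|^2-B\ell_\omega\,].
\]
Conditioning on the \(v_\omega\) gives \(E\exp(V/B)\le\sum\exp(-\ell_\omega)\le1\), so \(EV\le0\). The definition of \(\hat\omega\) implies, for every \(\omega\),
\[
(1-\epsilon)\|v_{\hat\omega}\|^2\le\|v_\omega\|^2-2\langle e,v_\omega\rangle+B\ell_\omega+V.
\]
Take expectations and apply Jensen's inequality to \(E(\theta_{\hat\omega}\mid z)\). ∎

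**PROOF OF THEOREM 2.2.** *Part a.* Choose \(\lambda_0<\lambda\) such that \((q,\lambda_0)\) is stable, with function \(\Phi\). Let \(1/\epsilon\) be an integer greater than one. Round each \(t\le\epsilon\) in \(T\) down to zero, and round every other \(t\) up to a multiple of \(\epsilon^2\). This rounding is monotone and multiplies \(\rho_t(\theta)\) by at most \((1-\epsilon)^{-2}\). Use its values as \(t_0,\ldots,t_n\) in Section 3.2.

Fix \(\xi\) and let \(f\) be the rounded oracle. Then \(r(f,\xi)\le(1-\epsilon)^{-2}r^*(\xi)\). The sets \(S_j=\{x:f_x\ge t_j\}\), \(j\ge1\), are lower sets of size at most \(\epsilon^{-2}r(f,\xi)\). Let \(\omega\) list their brackets. For each of these, the left side of (3.1) is at most
\[
\Delta=\eta\epsilon^{-2}r(f,\xi)+C\,\Gamma(q).
\]
From (3.2), we have \(a_x\le f_x\le b_x\), \(\{x:a_x\ge t_j\}\supset K_j\) and \(\{x:b_x\ge t_j\}\subset D_j\). Put \(\xi'=\xi/\sqrt{1+\epsilon}\). By (2.3) and (2.4),
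\[
\begin{aligned}
R(\delta_\omega,\xi')-\lambda_0r(f,\xi')&\le\sum_x[\Phi(b_x)-\Phi(a_x)/q]\\
&\le\sum_{j=1}^n[\Phi(t_j)-\Phi(t_{j-1})]\,[\#D_j-\#K_j/q]\le\Phi(1)\Delta.
\end{aligned}
\]
Also \(\ell_\omega\le n\Delta\) and \(r(f,\xi')\le r(f,\xi)\). Lemma 4.4 yields
\[
R(\hat\xi,\xi)\le\frac{1+\epsilon}{(1-\epsilon)^3}\lambda_0r^*(\xi)+C_\epsilon\Delta,
\]
where \(C_\epsilon\) does not depend on \(\eta\). Choosing first \(\epsilon\) and then \(\eta\) small proves (2.7).

*Part b.* For \(b\in T\), define
\[
\Phi(b)=\sup\sum_{j=1}^nq^{1-j}\psi_\lambda(u_j,u_{j-1}),
\]
where the supremum is over all \(n\ge1\) and all sequences \(b=u_0\ge u_1\ge\cdots\ge u_n=0\) in \(T\). Then \(\Phi(0)=0\). The function \(\Phi\) is nondecreasing because \(\psi_\lambda\) is nondecreasing in its second argument. Prefixing \(b\) to a sequence that starts at \(a\le b\) shows that \(\Phi(b)\ge\psi_\lambda(a,b)+\Phi(a)/q\). Since \((q,\lambda)\) is not stable, we must have \(\Phi(1)=\infty\).

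By Lemma 4.2, there are therefore a sequence \(1=u_0\ge\cdots\ge u_n=0\) and finitely supported priors \(\pi_j\) such that
\[
c_j=\mathcal B(\pi_j)-\lambda\int\rho_{u_ju_{j-1}}\,d\pi_j\quad\text{satisfy}\quad\sum_{j=1}^nq^{-j}c_j>\frac\lambda{1-q}.
\]
These objects do not depend on the layout. Choose \(d\) by Lemma 4.1 with \(c_0=\lambda\). Let the \(\xi_x\) be independent, with law \(\pi_j\) if \(|x|=d+j\) for some \(1\le j\le n\), and zero otherwise. The Bayes risk is \(\sum_jW_{d+j}\mathcal B(\pi_j)\).

Given \(\xi\), set \(f_x=1\) for \(|x|\le d\) and \(f_x=0\) for \(|x|>d+n\). On the layer \(|x|=d+j\), let \(f_x\) minimize \(\rho_t(\xi_x)\) over \(t\in T\cap[u_j,u_{j-1}]\). Distinct comparable points lie in different layers, so \(f\in\mathcal F\). For every estimator, the prior mean of \(R(\hat\xi,\xi)-\lambda r^*(\xi)\) is thus at least \(V_d\ge c\,\Gamma(q)\).

*Part c.* By Theorem 2.1, there are points \(\beta=q_1<\cdots<q_{n+1}=1\) with \(\Lambda(q_j)\le\Lambda(q_{j+1})+\beta/3\). For \(j\le n\), take the estimator of part a at \((q_j,\Lambda(q_j)+\beta/3)\). Combine these estimators by Lemma 4.4, with code lengths \(\log n\) and small \(\epsilon\). For \(u\in[q_j,q_{j+1}]\), use the bound for the \(j\)th estimator, together with \(r^*(\xi/\sqrt{1+\epsilon})\le r^*(\xi)\) and \(1\le\Gamma(q_j)\le\Gamma(u)\).

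*Part d.* Each \(G_A\) is a grid with sides \(p_i-1\), \(i\in A\). Sides of length one may be deleted, since \(\gamma_1=1\). If a single point remains, the identity rule proves part a, and the prior in (4.4) proves the Bayes form of part b.

Apply part a on each \(G_A\) and add the bounds. For the lower bound, take the product over \(A\) of the priors from part b. Bayes risks and termwise oracle risks both add over the \(G_A\). Finally, \(\sum_A\prod_{i\in A}\gamma_{p_i-1}(q)=\tilde\Gamma(q)\). ∎

**PROOF OF THEOREM 2.3.** Suppose that \(q>0\), and fix \(u\in(0,q)\). By (4.1) and (4.2), eventually \(\Gamma(u)/m\le\min\{e^{Ck}/m,\,e^{-ck}\}\). This tends to zero because \(m\to\infty\). Theorem 2.2a gives \(\limsup\Pi(m)\le\Lambda(u)\).

Suppose that \(q<1\), and fix \(u\in(q,1)\). Eventually \(e^{ck}m\le\Gamma(u)\le e^{Ck}\). Hence \(k\to\infty\) and \(\Gamma(u)/m\to\infty\). For \(1\le\lambda<\Lambda(u)\), Theorem 2.2b eventually gives every estimator a point at which \(R\ge\lambda(r^*+m)\). Thus \(\liminf\Pi(m)\ge\Lambda(u)\).

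In all cases \(\Pi(m)\ge1\), because the unrestricted minimax risk is \(N\) and \(\max\{r^*,m\}\le N\). Let \(u\to q\) and apply Theorem 2.1 to obtain (2.9). The last assertion follows by passing to subsequences, since \(\Lambda(q)>1\) for \(q<1\). ∎

**PROOF OF THEOREM 3.2.** Let \(\xi=0\). The array \(\hat f\) maximizes
\[
Q(f)=\sum_x[\,2f_x(z_x^2-1)-f_x^2z_x^2\,].
\]

*Lower bounds.* We first show that \(\|\hat fz\|^2\ge Q(\hat f)\). This is immediate for \(T=\{0,1\}\). For \(T=[0,1]\), each summand has derivative \(-2\) at \(f_x=1\). Lowering all values equal to one would increase \(Q\), so \(\max\hat f_x<1\). Stationarity of \(Q(t\hat f)\) at \(t=1\) then gives \(Q(\hat f)=\|\hat fz\|^2\).

Fix a positive \(t\in T\) and let \(\kappa_t=E[2t(\zeta^2-1)-t^2\zeta^2]_+\). Set \(f_x=t\) for \(|x|\le d\), and also at those points of layer \(d+1\) where this makes the summand positive. Set \(f_x=0\) elsewhere. This array belongs to \(\mathcal F\), so
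\[
R(\hat fz,0)\ge\kappa_tW_{d+1}-t^2W_{\le d}\qquad\text{for every }d.
\]
Lemma 4.1 applies if \(\kappa_t/t^2>q/(1-q)\). For \(t=1\), this condition is \(q<q_0\). For \(T=[0,1]\), it can be met for every \(q<1\), since \(\kappa_t/t^2\to\infty\) as \(t\to0\).

*Upper bound in part a.* Let \(\hat S\) be the selected lower set. For small \(u>0\), define
\[
y_x=(1+u)z_x^2-2+u,\qquad B_0=u^{-1}\log Ee^{uy_x},\qquad B_1=u^{-1}\log Ee^{u(y_x)_+}.
\]
As \(u\to0\), \(B_0\to-1\) and \(B_1\to\kappa\). Because \(q'>q_0\), we can fix \(u\) with \(B_0+B_1(1/q'-1)\le0\). Take the brackets of Theorem 3.1 for \(q'\) and \(\eta=u/(B_1+1/u)\). The variable
\[
V=\max_{(K,D)}\Big[\sum_{x\in K}(y_x-B_0)+\sum_{x\in D\setminus K}((y_x)_+-B_1)-\ell(K,D)/u\Big]
\]
satisfies \(Ee^{uV}\le1\), and so \(EV\le0\). Using \(Q(\hat f)\ge0\) and then the bracket of \(\hat S\), we obtain
\[
\begin{aligned}
u\|\hat fz\|^2+u\,\#\hat S\le\sum_{x\in\hat S}y_x
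&\le V+B_0\,\#K+B_1(\#D-\#K)+\ell(K,D)/u\\
&\le V+(B_1+1/u)[\eta\,\#\hat S+C\,\Gamma(q')].
\end{aligned}
\]
The terms in \(\#\hat S\) cancel. Taking expectations completes the proof. ∎

## REFERENCES

Abramovich, F. and Grinshtein, V. (2013). Model selection in regression under structural constraints. *Electron. J. Statist.* **7**, 480–498.

Beran, R. (undated). Adaptively denoising discrete two-way layouts. Manuscript, Department of Statistics, University of California, Davis.

Beran, R. (2005). ASP fits to multi-way layouts. *Ann. Inst. Statist. Math.* **57**, 201–220.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**, 1826–1856.

Beran, R. and Dümbgen, L. (2010). Least squares and shrinkage estimation under bimonotonicity constraints. *Stat. Comput.* **20**, 177–189.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

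Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10**, 247–282.

Dai, F., Prymak, A., Shadrin, A., Temlyakov, V. and Tikhonov, S. (2022). On the cardinality of lower sets and universal discretization. arXiv:2208.02113.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Falgas-Ravry, V., Räty, E. and Tomon, I. (2023). Dedekind's problem in the hypergrid. arXiv:2310.12946.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22**, 1947–1975.

Han, Q., Wang, T., Chatterjee, S. and Samworth, R. J. (2019). Isotonic regression in general dimensions. *Ann. Statist.* **47**, 2440–2471.

Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41**, 167–172.

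Ma, Z., Foster, D. and Stine, R. (2015). Adaptive monotone shrinkage for regression. arXiv:1505.01743.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**. Springer, Berlin.

Oganesyan, K. (2024). Bounds for the number of multidimensional partitions. *European J. Combin.* **120**.

Sapozhenko, A. A. (1989). The number of antichains in ranked partially ordered sets. *Diskret. Mat.* **1**, 74–93.

Ye, C. and Yang, Y. (2019). High-dimensional adaptive minimax sparse estimation with interactions. *IEEE Trans. Inform. Theory* **65**. arXiv:1804.02482.
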